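# Locally Differentially Private Frequency Estimation with Optimal Variance via Joint Forced Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Response (RR) lets an untrusted collector count the ones among $n$ private bits. The Joint Randomized Response (JRR) mechanism of Zheng et al. lowers its variance by correlating the perturbations of paired contributors. However, JRR gains essentially nothing on balanced data, and its privacy guarantee covers one report at a time. In this paper, we determine how much correlation can gain with reports of any given length. Our Joint Forced Response (JFR) mechanism is $\varepsilon$-differentially private for the collector's entire view, even if all other contributors collude. With one-bit reports from $n_0$ holders of 0 and $n_1$ holders of 1, its variance is $\frac{2}{e^\varepsilon-1}\cdot\frac{n_0n_1}{n}+O(n^{2/3})$. Asymptotically, this improves on JRR by a factor of at least $2+2/(e^\varepsilon-1)$ at every frequency. We prove that the leading constant is optimal under this guarantee, and we find the optimal constant for every report alphabet. We also show that $\log_2\log n+O(1)$ bits per contributor are sufficient for bounded error, and necessary even without collusion.

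**Keywords:** local differential privacy, randomized response, correlated randomness, frequency estimation

## 1 Introduction

Local Differential Privacy (LDP) protects data contributors from a collector they do not trust, because each value is perturbed before it leaves its owner. The price is accuracy. For counting the ones among $n$ bits, Randomized Response (RR) [2] has variance about $n/\varepsilon^2$ when the privacy budget $\varepsilon$ is small. Growth linear in $n$ is unavoidable when contributors use independent coins [3, 4], whereas a trusted curator needs variance only about $2/\varepsilon^2$ [5].

Zheng, Seeam, Hu, Zhang and Zhang [1] proposed to narrow this gap with an auxiliary server that correlates the contributors' coins and never sees their data. Their Joint Randomized Response (JRR) keeps one-bit reports and improves on RR when the frequency is away from $1/2$. Its worst-case variance remains that of RR to leading order. Pathegama, Avasarala, Cadambe and Ziani [6] later showed that correlated noise can approach a curator's accuracy while protecting the whole vector of reports, but their reports are real numbers. Secure aggregation [7, 8] gives similar accuracy, in its standard form with at least $\log_2 n$ bits per report. *These results leave open what accuracy correlation can provide with one bit, or a few bits, per contributor.*

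In this paper, we answer this question. Suppose that reports take $k\ge2$ values, and define

$$
\beta_k(\varepsilon)=\frac{e^{-\lfloor (k-2)/2\rfloor\varepsilon}+e^{-\lceil (k-2)/2\rceil\varepsilon}}{1+e^\varepsilon},\qquad 
\kappa_k(\varepsilon)=\frac{\beta_k(\varepsilon)}{1-\beta_k(\varepsilon)}. \tag{1}
$$

Our main result is that, for fixed $k$ and $\varepsilon$, the least worst-case mean squared error (MSE) of any mechanism that is private under arbitrary collusion of contributors equals

$$
\kappa_k(\varepsilon)\,\frac n4+O(n^{2/3}). \tag{2}
$$

For one-bit reports, $\kappa_2(\varepsilon)=2/(e^\varepsilon-1)$. The worst-case variance therefore falls from about $n/\varepsilon^2$ to about $n/(2\varepsilon)$.

In detail, we make the following contributions.

- We introduce **Joint Forced Response (JFR)**, an unbiased mechanism with variance $\kappa_k(\varepsilon)n_0n_1/n+O(n^{2/3})$. With one-bit reports, it improves both the privacy theorem and the variance theorem of [1].
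- We prove a matching lower bound that allows arbitrary correlations and arbitrary estimators.
- We prove that every fixed alphabet forces MSE $\Omega(n)$ even if no contributor colludes. Bounded MSE requires $k\ge(1-o(1))\varepsilon^{-1}\ln n$, and JFR attains it with $k\approx c\,\varepsilon^{-1}\ln n$ for every $c>2$.
- We show that JFR matches the curator's variance up to $o(1)$ with $\log_2\log n+\omega(1)$ bits per report.

Section 2 sets up the problem, and Section 3 motivates our design with two examples. Section 4 presents JFR and the lower bounds. Section 5 compares JFR with RR and JRR. Section 6 covers related work, and Section 7 lists what remains open. All proofs are in the appendices.

## 2 Preliminaries

This section fixes the model and recalls the guarantees of RR and JRR.

### 2.1 Problem Formulation

There are $n\ge2$ contributors with values $x_1,\dots,x_n\in\{0,1\}$. The collector wants to estimate $n_1=\sum_i x_i$, and we write $n_0=n-n_1$. Reports lie in $\mathcal Y=\{0,\dots,k-1\}$.

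A *$k$-ary mechanism* is a joint distribution of $(K,R_1,\dots,R_n)$ that does not depend on the data. The value $K$ is public and may be empty. Contributor $i$ holds the *key* $R_i=(A_i,B_i)\in\mathcal Y^2$, and reports $Y_i=A_i$ if $x_i=0$ and $Y_i=B_i$ if $x_i=1$. Every non-interactive protocol with correlated randomness has this form, since fixing all coins leaves each contributor with two possible messages. As in [1], the randomness comes from an auxiliary server that sees no reports and does not collude with the collector.

An *estimator* is a function $g(K,Y)$ with finite second moment for every $x$. Any coins it uses can be included in $K$. It is *unbiased* if its mean is $n_1$ for every $x$. For $0<\pi<1$, let $\mathrm{MSE}_\pi$ denote $\mathrm E[(g-\sum_iX_i)^2]$ when the data $X_1,\dots,X_n$ are independent Bernoulli$(\pi)$ variables. The worst-case MSE over all $x$ is at least $\mathrm{MSE}_\pi$.

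### 2.2 Local Differential Privacy under Correlation

When coins are correlated, one contributor's report can reveal another's coins. We therefore protect everything the collector sees.

**Definition 1.** Let $0\le M\le n-1$. A mechanism is *$(\varepsilon,M)$-private* if, for every set $C$ of at most $M$ contributors, every $i\notin C$, all $x,x'$ differing only at $i$, and every event $E$,

$$
\Pr_x[(K,R_C,Y)\in E]\le e^\varepsilon\Pr_{x'}[(K,R_C,Y)\in E].
$$

For independent keys and empty $K$, this is ordinary $\varepsilon$-LDP. The case $M=0$ corresponds to the definition in [6]. Discarding $K$ and all reports except $Y_i$ gives the guarantee of [1, Theorem 2].

Throughout, $p=e^\varepsilon/(1+e^\varepsilon)$ and $q=1-p$. We write $\mathrm{Geo}(\eta)$ for the distribution on the integers with mass proportional to $e^{-\eta|z|}$. Its variance is

$$
v(\eta)=\frac1{\cosh\eta-1}\le\frac2{\eta^2}.
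$$

Thus $v(\varepsilon)$ is the variance of the curator's geometric mechanism [5].

The mass of $\mathrm{Geo}(\varepsilon)$ above an integer $j\ge0$ is $qe^{-j\varepsilon}$. Hence $1-\beta_k(\varepsilon)$ is the total mass of its $k-1$ heaviest points. Also, $\beta_k(\varepsilon)$ equals $e^{-(k-1)\varepsilon/2}$ for odd $k$, and $e^{-(k-1)\varepsilon/2}/\cosh(\varepsilon/2)$ for even $k$.

### 2.3 Review of RR and JRR

RR draws the keys independently, choosing the truthful key $(0,1)$ with probability $p$ and the flipping key $(1,0)$ otherwise. Its unbiased estimator has variance $npq/(p-q)^2$.

JRR uses the same two keys. It pairs the contributors at random. Each is truthful with probability $\tilde p=1-\tilde q>1/2$, and truthfulness within a pair has correlation $\rho\in[-\tilde q/\tilde p,1]$. By [1, Theorem 3], its variance is

$$
\mathrm{Var}_{\rm JRR}=\frac{\tilde p\tilde q}{(\tilde p-\tilde q)^2}\left(n+\rho\,\frac{(2n_1-n)^2-n}{n-1}\right). \tag{3}
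$$

The privacy condition of [1, Theorem 2] forces $\tilde p/\tilde q\le e^\varepsilon$. Appendix I deduces that every admissible choice of parameters satisfies

$$
\mathrm{Var}_{\rm JRR}\ge\frac{n-2}{n-1}\left(\frac n{e^\varepsilon-1}+\frac{4n_0n_1}{n(e^\varepsilon-1)^2}\right). \tag{4}
$$

## 3 Impact of the Choice of Keys

Different key distributions can give an individual report the same distribution. The difference is irrelevant under independent perturbation, but it matters under correlation. In both examples below, $n=10$, $n_1=5$, and each report is truthful with probability $0.8$. RR has variance $4.44$ in this setting.

**Example 1 (flipped responses).** The server deals a shuffled deck of eight keys $(0,1)$ and two keys $(1,0)$.

**Example 2 (forced responses).** The server deals a shuffled deck of six keys $(0,1)$, two keys $(0,0)$ and two keys $(1,1)$.

**Estimation of $n_1$:** In both examples, the sum of the reports is $I=2+\sum_ix_i(B_i-A_i)$. So $(I-2)/0.6$ is unbiased.

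**Data utility:** Sampling without replacement gives $\mathrm{Var}[I]=\sigma^2n_0n_1/(n-1)$, where $\sigma^2$ is the variance of $B_i-A_i$. We have $\sigma^2=0.64$ in Example 1 and $\sigma^2=0.24$ in Example 2. The estimator's variance is $4.94$ and $1.85$, respectively.

**Data privacy:** Neither example satisfies Definition 1. If $n_1=0$ then $I=2$ with certainty, while $I=3$ is possible if $n_1=1$.

The examples raise three questions, which the next section answers.

1. Can the gain of Example 2 be kept under Definition 1?
2. Which keys should be used for longer reports?
3. Can some other correlation, or a nonlinear estimator, do better?

## 4 Joint Forced Response

We first define JFR and analyze its privacy and utility. We then choose its parameters, prove the lower bounds, and describe two instantiations.

### 4.1 A General JFR Mechanism

Instead of fixing the composition of the deck, the server draws it at random and publishes a noisy summary of it. The parameters are $\varepsilon_0,\eta_0>0$ and $\eta_1\ge0$. Let $\mathrm{clip}(z)$ be the point of $\mathcal Y$ nearest to $z$.

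1. The server draws independent integers $Z_i$ with $Z_i-\lfloor(k-2)/2\rfloor\sim\mathrm{Geo}(\varepsilon_0)$. Contributor $i$ receives $A_i=\mathrm{clip}(Z_i)$ and $B_i=\mathrm{clip}(Z_i+1)$.
2. Let $D_i=B_i-A_i$, $S_A=\sum_iA_i$ and $S_D=\sum_iD_i$. The server draws independent $L_0\sim\mathrm{Geo}(\eta_0)$ and $L_1\sim\mathrm{Geo}(\eta_1)$, and publishes
$$K=(H_0,H_1)=(S_A+L_0,\ S_D+L_1).$$
If $\eta_1=0$, it omits $H_1$.
3. Contributor $i$ reports $Y_i=A_i+x_iD_i$.

Write $\beta=\beta_k(\varepsilon_0)$ and $d=1-\beta$. We have $D_i=1$ if $0\le Z_i\le k-2$, and $D_i=0$ otherwise. So the $D_i$ are independent Bernoulli$(d)$ variables. For $k=2$, the possible keys are those of Example 2.

With $I=\sum_iY_i$, the collector uses the *basic* estimator $\bar n_1$ or, if $\eta_1>0$, the *corrected* estimator $\hat n_1$:

$$
\bar n_1=\frac{I-H_0}{d},\qquad \hat n_1=\frac{I-H_0}{d}\left(2-\frac{H_1-1}{(n-1)d}\right). \tag{5}
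$$

The extra factor compensates for fluctuations in the number of contributors whose reports depend on their data.

**Theorem 1.** *Both estimators in Eq. (5) are unbiased.*

See Appendix A for the proof.

### 4.2 Data Privacy Analysis

The summary says little about any one key, even to someone who knows all the other keys.

**Theorem 2.** *Let $\eta=\eta_0+\eta_1$. JFR is $(\varepsilon_0+\eta,\,n-1)$-private. For $k=2$, it is also $(\varepsilon,n-1)$-private with*

$$
e^\varepsilon-1=e^{\eta}(e^{\varepsilon_0}-1). \tag{6}
$$

Appendix B contains the proof. By Eq. (6), one-bit reports allow $\eta$ to be a constant however small $\varepsilon$ is.

### 4.3 Data Utility Analysis

**Theorem 3.** *Let $v_0=v(\eta_0)$ and $v_1=v(\eta_1)$. For every dataset,*

$$
\mathrm{Var}[\bar n_1]=\frac\beta d\,n_1+\frac{v_0}{d^2},\qquad
\mathrm{Var}[\hat n_1]=\frac\beta d\cdot\frac{n\,n_0n_1}{(n-1)^2}+\frac{\Lambda}{(n-1)^2d^4}, \tag{7}
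$$

*where*

$$
\Lambda=d^2\beta^2n_1(n+n_1-2)+v_0\big[((n-1)d+\beta)^2+nd\beta\big]+v_1(n_1^2d^2+n_1d\beta)+v_0v_1 .
$$

This is also proved in Appendix A.

### 4.4 Choice of $\varepsilon_0$, $\eta_0$ and $\eta_1$

For a fixed alphabet and large $n$, almost all of the budget should go to the keys. For a large alphabet, almost all of it should go to the summary.

**Theorem 4.** *JFR can be made $(\varepsilon,n-1)$-private and unbiased with each of the following variance bounds, uniformly over all datasets.*

*(a) For fixed $k$ and $\varepsilon$, as $n\to\infty$, the variance is*
$$\kappa_k(\varepsilon)\frac{n_0n_1}{n}+O(n^{2/3}).$$

*(b) For $k=2$, $\varepsilon\le1$ and $n\ge20/\varepsilon$, the variance is $O\big(\frac{n_0n_1}{n\varepsilon}+\frac1{\varepsilon^2}\big)$, with an absolute constant.*

*(c) If $\varepsilon$ is fixed and $k\varepsilon/\ln n\to c\in(2,\infty]$, the variance is $v((1-2/c)\varepsilon)+o(1)$. In particular, it is $v(\varepsilon)+o(1)$ whenever $k/\ln n\to\infty$.*

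The parameter values and the proof are in Appendix C.

### 4.5 Optimality of JFR

We now consider an arbitrary $k$-ary mechanism and an arbitrary estimator $g$. An accurate estimate should rise by about 1 when one value changes from 0 to 1. The first two lemmas show that a private report with $k$ possible values cannot produce this rise reliably.

**Lemma 1.** *Let $\phi(u)=\min\{e^\varepsilon u,\ 1-e^{-\varepsilon}(1-u)\}$. A union of $k-1$ intervals of the form $(u,\phi(u)]$, with $u\in[0,1]$, has length at most $1-\beta_k(\varepsilon)$.*

**Lemma 2.** *Let $W,A,B$ be jointly distributed, with $A,B\in\mathcal Y$. Put $a_y=\Pr[A=y\mid W]$, $b_y=\Pr[B=y\mid W]$, and*

$$
\gamma_\varepsilon=\mathrm E\sum_{y\in\mathcal Y}\big[(a_y-e^\varepsilon b_y)_++(b_y-e^\varepsilon a_y)_+\big].
$$

*If $\Delta=f(W,B)-f(W,A)$ has finite second moment, then*

$$
\mathrm E[(\Delta-1)^2]\ge\beta_k(\varepsilon)-(k-1)\gamma_\varepsilon .
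$$

*If $\gamma_\varepsilon=0$, then also $\mathrm{Var}[\Delta]\ge\kappa_k(\varepsilon)\,\mathrm E[\Delta]^2$.*

The third lemma adds up these individual errors. Let the data $X_j$ be independent Bernoulli$(\pi)$ variables. For a set $S$ of contributors and $i\notin S$, let

$$
W_{S,i}=\big(K,\ R_S,\ (Y_j)_{j\notin S\cup\{i\}}\big).
$$

Define $f_{S,i}(W_{S,i},y)$ by setting report $i$ to $y$, regenerating the reports in $S$ from the keys $R_S$ and fresh Bernoulli$(\pi)$ data, and averaging $g$ over the fresh data. Put

$$
\Delta_{S,i}=f_{S,i}(W_{S,i},B_i)-f_{S,i}(W_{S,i},A_i).
$$

**Lemma 3.** *Let $i_0,\dots,i_{n-1}$ be any ordering of the contributors. Write $S_t=\{i_0,\dots,i_{t-1}\}$, $\Delta_t=\Delta_{S_t,i_t}$ and $m(\pi)=\mathrm E[g]$. Then*

$$
\mathrm{MSE}_\pi\ge(m(\pi)-n\pi)^2+\pi(1-\pi)\sum_{t=0}^{n-1}\mathrm E[(\Delta_t-1)^2].
$$

*Moreover, $\sum_t\mathrm E[\Delta_t]=m'(\pi)$. If $g$ is unbiased, then $\mathrm E[\Delta_t]=1$ for every $t$.*

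Lemmas 1 and 2 are proved in Appendix D, and Lemma 3 in Appendix E. They lead to the following theorem, which is proved in Appendix F.

**Theorem 5.** *Consider any $(\varepsilon,M)$-private $k$-ary mechanism.*

*(a) Every estimator has $\mathrm{MSE}_\pi\ge(M+1)\pi(1-\pi)\beta_k(\varepsilon)$. Every unbiased estimator has $\mathrm{MSE}_\pi\ge(M+1)\pi(1-\pi)\kappa_k(\varepsilon)$.*

*(b) If $M=n-1$ and $k,\varepsilon$ are fixed, every estimator has worst-case MSE at least $\kappa_k(\varepsilon)n/4-O(n^{2/3})$.*

*(c) If $k=2$ and only the keys $(0,1)$ and $(1,0)$ are used, then, even for $M=0$, every unbiased estimator has $\mathrm{MSE}_\pi\ge4\pi(1-\pi)\,npq/(p-q)^2$.*

Theorems 4(a) and 5(b) together prove Eq. (2). Since $\mathrm E[n_0n_1/n]=(n-1)\pi(1-\pi)$, Theorem 5(a) also shows that JFR is asymptotically optimal among unbiased $(\varepsilon,n-1)$-private mechanisms for all $\pi$ at once.

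Theorem 5(a) is weak when $M$ is small. The next theorem needs no collusion. The idea is that a small set of keys carries little information, so revealing it barely harms the privacy of a typical remaining contributor.

**Theorem 6.** *For every $(\varepsilon,0)$-private $k$-ary mechanism and every estimator,*

$$
\mathrm{MSE}_{1/2}\ge\frac{q^2\beta_k(\varepsilon)^2}{240\,k^2\ln k}\;n .
$$

**Corollary 1.** *Fix $\varepsilon$. Keeping the worst-case MSE bounded as $n\to\infty$ requires $k\ge(1-o(1))\varepsilon^{-1}\ln n$ if $M=0$, and $k\ge2\varepsilon^{-1}\ln n-O(1)$ if $M=n-1$. For every $M$ and every $c>2$, the choice $k=\lceil c\,\varepsilon^{-1}\ln n\rceil$ suffices. The optimal report length is therefore $\log_2\log n+O(1)$ bits for every collusion threshold.*

Both statements are proved in Appendix G.

### 4.6 Practical Instantiations of JFR

#### 4.6.1 An Instantiation with a Published Summary

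The server can run the mechanism of Section 4.1 directly. It draws at most $n+2$ geometric variables, sends each contributor one of $k+1$ possible keys, and publishes at most two integers. All of this can happen before the data exist.

#### 4.6.2 An Instantiation without a Published Summary

The server of [1] communicates only with contributors. JFR can also work this way: fix a value $h$ of the summary as a design parameter, and draw the keys conditionally on $K=h$. The collector then uses an estimator of the same form as in RR,

$$
\tilde n_1=\frac{I-n\alpha_h}{d_h},\qquad \alpha_h=\mathrm E[A_1\mid K=h],\quad d_h=\mathrm E[D_1\mid K=h].
$$

**Theorem 7.** *Let $\lambda>0$ be such that $d_*=d-\lambda\sqrt{d\beta/n}$ is positive. Let $v_*=\min\{v_1,nd\beta\}$, where $v_1=\infty$ if $\eta_1=0$. There is a value $h$ for which the conditioned mechanism satisfies Theorem 2 and, for every dataset, $\tilde n_1$ is unbiased with*

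$$
\mathrm{Var}[\tilde n_1]\le\frac{1-d_*}{d_*}\cdot\frac{n_0n_1}{n-1}+\frac{(1+\lambda^{-2})(\sqrt{v_0}+\sqrt{v_*})^2}{d_*^2}.
$$

*Consequently, all upper bounds of Theorem 4 can be attained with $K$ empty.*

Appendix H gives the proof. The improvement over JRR thus needs no additional party, channel or report bit.

### 4.7 Discussions

**Larger groups.** Zheng et al. leave the extension of JRR to larger groups as future work. Theorem 5(c) limits what it can achieve under Definition 1. At $\pi=1/2$, no joint distribution of truthful and flipping keys gives an unbiased estimator better than that of RR, whatever the group size. Forced responses are essential to the gain.

**Role of the server.** Anyone who learns both $R_i$ and $Y_i$ learns $x_i$ whenever $D_i=1$. JFR therefore relies on the assumption that the server and the collector do not pool their information.

## 5 Performance Evaluation

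We first compare the one-bit mechanisms for fixed $\varepsilon$ and $n\to\infty$. The bracket in Eq. (4), divided by $\kappa_2(\varepsilon)n_0n_1/n$, equals

$$
\frac{n^2}{2n_0n_1}+\frac{2}{e^\varepsilon-1}\ \ge\ 2+\frac2{e^\varepsilon-1}.
$$

The bound in Eq. (4) is $\Omega(n)$ for every dataset, so the $O(n^{2/3})$ term of JFR is negligible in comparison. JFR therefore improves on JRR by a factor of at least $2+2/(e^\varepsilon-1)-o(1)$, uniformly over all frequencies.

Table 1 gives values for finite $n$, computed from the formulas rather than by simulation. The JFR rows use the corrected estimator, with $\varepsilon_0$ determined by Eq. (6). The JRR rows use Eq. (4), so they hold for every choice of JRR's parameters.

**Table 1: Variance with one-bit reports.**

| $n_1/n$ | 0 | 0.1 | 0.5 | 0.9 | 1 |
|---|---|---|---|---|---|
| *$n=10^4$, $\varepsilon=0.1$, in units of $10^4$* | | | | | |
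| RR | 99.9 | 99.9 | 99.9 | 99.9 | 99.9 |
| JRR, at least | 9.5 | 42.0 | 99.9 | 42.0 | 9.5 |
| JFR, $\eta_0=0.3$, $\eta_1=0.2$ | 2.3 | 5.2 | 11.6 | 9.6 | 7.8 |
| *$n=10^6$, $\varepsilon=0.01$, in units of $10^7$* | | | | | |
| RR | 1000 | 1000 | 1000 | 1000 | 1000 |
| JRR, at least | 9.9 | 366 | 999 | 366 | 9.9 |
| JFR, $\eta_0=\eta_1=0.1$ | 1.2 | 3.4 | 7.6 | 4.4 | 2.4 |

In the default setting of [1], namely $n=10^4$, $\varepsilon=0.1$ and $n_1/n=0.1$, the gain over JRR is about eightfold. For small populations, the noise in the summary can outweigh the gain, and RR may then be preferable.

## 6 Related Work

Besides JRR, several mechanisms correlate one-bit or discrete reports. CorBin-FL [9] pairs clients and protects each report separately. Sun, Zhou and Yan [10] lower the variance of a card-based survey design by dealing the cards without replacement, which is the device used in Section 3. Forced response goes back to Boruch [11]. The view of RR as a mixture of truthful and data-independent reports also underlies the privacy blanket of Balle et al. [12].

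With long reports, correlation is known to recover central accuracy. This was shown with masks that cancel [7, 8], with correlated Gaussian noise [13], and, for pure privacy and general losses, by Pathegama et al. [6]. The last work divides the budget between the sum of the noise and the remaining directions, and our basic estimator follows the same principle. Our keys apply the truncated geometric mechanism of [5] to a single bit. Eq. (6) has the form of amplification by subsampling [14]. To our knowledge, the optimal constants in Eq. (2) and the $\log\log n$ threshold are new.

Our communication pattern is that of non-interactive secure multiparty computation [15]. The shuffle model differs in that its trusted component handles the reports themselves. In that model, Ghazi, Kumar and Manurangsi [16] obtain error $O(1/\varepsilon)$ under pure privacy with $\tilde O(\varepsilon^{-1}\log n)$ expected messages per user.

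The lower bounds use several known tools. Lemma 1 rests on the fact that $\phi$ acts as a unit shift on the quantiles of the Tulap distribution [17, 18]. Lemma 3 is the martingale decomposition familiar from proofs of the Efron–Stein inequality [19]. We handle bias in the manner of Hodges and Lehmann [20]. The chain-rule step in Theorem 6 is similar to the one used in correlation rounding [21].

## 7 Conclusions and Future Works

We have determined, to leading order, the best accuracy that correlated perturbation offers for binary frequency estimation with any fixed report alphabet under arbitrary collusion of contributors. JFR attains this accuracy, and with one-bit reports it improves on JRR in both privacy and variance. We have also located the report length needed for bounded error to within about one bit, for every collusion threshold.

Three questions remain open. For small $M$, our bounds show that the optimal MSE is $\Theta(n)$ for fixed $k$ and $\varepsilon$, but they do not determine the constant. We do not know whether the $O(n^{2/3})$ term in Eq. (2) can be reduced. Finally, the optimal constants for non-binary data are unknown.

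## A Proof of Theorems 1 and 3

Let $J=\sum_ix_iD_i$, which is binomial with parameters $n_1$ and $d$. Then $I-H_0=J-L_0$, and both claims about $\bar n_1$ follow.

Now put $N=n-1$, $\xi_i=D_i-d$ and $G=2-(S_D-1)/(Nd)$. We have

$$
d\,\hat n_1=JG-L_0G-\frac{JL_1}{Nd}+\frac{L_0L_1}{Nd}. \tag{8}
$$

The variables $L_0$ and $L_1$ have mean zero and are independent of each other and of the keys. So the four terms are uncorrelated, and the last three have mean zero.

When $D_i=1$, we have $S_D-1=Nd+\sum_{j\ne i}\xi_j$. Hence, for either value of $D_i$,

$$
D_iG=(d+\xi_i)\Big(1-\frac1{Nd}\sum_{j\ne i}\xi_j\Big).
$$

Multiplying by $x_i$ and summing gives

$$
JG=n_1d+\sum_j\frac{nx_j-n_1}{N}\,\xi_j-\frac1{Nd}\sum_{i<j}(x_i+x_j)\xi_i\xi_j .
$$

Thus $\mathrm E[JG]=n_1d$, and $\hat n_1$ is unbiased.

The variables $\xi_j$ and $\xi_i\xi_j$ are pairwise uncorrelated, with variances $d\beta$ and $d^2\beta^2$. Also,

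$$
\sum_j(nx_j-n_1)^2=nn_0n_1,\qquad\sum_{i<j}(x_i+x_j)^2=n_1(n+n_1-2).
$$

It follows that

$$
\mathrm{Var}[JG]=\frac{d\beta\,nn_0n_1}{N^2}+\frac{d^2\beta^2n_1(n+n_1-2)}{N^2d^2}.
$$

The other three terms of Eq. (8) have variances $v_0\mathrm E[G^2]$, $v_1\mathrm E[J^2]/(Nd)^2$ and $v_0v_1/(Nd)^2$, where

$$
\mathrm E[G^2]=\frac{(Nd+\beta)^2+nd\beta}{N^2d^2},\qquad \mathrm E[J^2]=n_1^2d^2+n_1d\beta .
$$

Adding the four variances and dividing by $d^2$ gives Eq. (7). ∎

## B Proof of Theorem 2

Fix $i$ and the values $x_j$ for $j\ne i$. For any $C\not\ni i$, the view $(K,R_C,Y)$ is a fixed function of $(K,R_{-i},Y_i)$, where $R_{-i}$ lists all keys except $R_i$. The distribution of $(K,R_{-i})$ does not depend on $x_i$. It therefore suffices to compare the two conditional distributions of $Y_i$ given $(K,R_{-i})$.

Under this conditioning, $Z_i$ has mass proportional to $\mu(z)w(z)$. Here $\mu$ is its prior mass function, and $w(z)$ is the probability of the observed $K$ given $R_{-i}$ and $Z_i=z$. Changing $z$ by one changes each of $S_A$ and $S_D$ by at most one. Hence

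$$
\left|\ln\frac{w(z+1)}{w(z)}\right|\le\eta,\qquad\left|\ln\frac{\mu(z+1)}{\mu(z)}\right|\le\varepsilon_0 .
$$

So the conditional mass functions of $Z_i$ and $Z_i+1$ are within a factor $e^{\varepsilon_0+\eta}$ of each other at every point. The same then holds for their images $A_i$ and $B_i$ under clip. This proves the first claim.

For $k=2$, the keys $(0,0)$, $(0,1)$ and $(1,1)$ correspond to $z\le-1$, $z=0$ and $z\ge1$. Their prior probabilities are in the ratio $1:(e^{\varepsilon_0}-1):1$, and $w(z)$ depends only on the key. Conditionally, we therefore have

$$
\frac{\Pr[B_i=1]}{\Pr[A_i=1]}=1+(e^{\varepsilon_0}-1)\frac{w(0)}{w(1)},\qquad
\frac{\Pr[A_i=0]}{\Pr[B_i=0]}=1+(e^{\varepsilon_0}-1)\frac{w(0)}{w(-1)} .
$$

Both ratios lie between $1$ and $1+e^\eta(e^{\varepsilon_0}-1)$. ∎

## C Proof of Theorem 4

In each case, privacy follows from Theorem 2, and we evaluate Eq. (7).

(a) Use $\hat n_1$ with $\eta_0=\eta_1=n^{-1/3}$ and $\varepsilon_0=\varepsilon-2n^{-1/3}$. For large $n$, $d$ is bounded away from zero and $\beta/d=\kappa_k(\varepsilon_0)=\kappa_k(\varepsilon)+O(n^{-1/3})$. Since $v_0,v_1\le2n^{2/3}$, we have $\Lambda=O(n^{8/3})$. The claim follows.

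(b) Use $\hat n_1$ with $\eta_0=\eta_1=1/4$ and $\varepsilon_0$ given by Eq. (6). Then $e^{\varepsilon_0}-1\ge0.6\varepsilon$, so

$$
d=\frac{e^{\varepsilon_0}-1}{e^{\varepsilon_0}+1}\ge\frac\varepsilon5,\qquad nd\ge4 .
$$

Hence $\Lambda=O(n^2d^2)$, and the variance is $O(n_0n_1/(nd)+1/d^2)$.

(c) Use $\bar n_1$ with $\varepsilon_0=2\ln(n\ln n)/(k-1)$, $\eta_0=\varepsilon-\varepsilon_0$ and $\eta_1=0$. Then $\eta_0\to(1-2/c)\varepsilon>0$. Also $\beta\le e^{-(k-1)\varepsilon_0/2}=1/(n\ln n)$, so $d\to1$ and $n_1\beta/d\to0$ uniformly in $n_1$. ∎

## D Proof of Lemmas 1 and 2

**Lemma 1.** Let $F$ be the distribution function of $\mathrm{Geo}(\varepsilon)$. The cells $Q_z=(F(z-1),F(z)]$, for integers $z$, partition $(0,1)$. We have $F(-1)=q$, and

$$
F(z+1)=e^\varepsilon F(z)\quad(z\le-1),\qquad 1-F(z+1)=e^{-\varepsilon}(1-F(z))\quad(z\ge-1).
$$

The function $\phi$ is increasing, and it is affine on each side of $q$. It therefore maps $Q_z$ affinely onto $Q_{z+1}$.

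The interval $(u,\phi(u)]$ is empty for $u\in\{0,1\}$. For $u\in Q_z$, it consists of some fraction $s$ of $Q_z$ and the fraction $1-s$ of $Q_{z+1}$. Let $s_z\in[0,1]$ be the fraction of $Q_z$ covered by the union. Then $\sum_zs_z\le k-1$. So the length $\sum_zs_z|Q_z|$ is at most the total length of the $k-1$ longest cells, which is $1-\beta_k(\varepsilon)$. ∎

**Lemma 2.** Let $\Gamma=1-\beta_k(\varepsilon)+(k-1)\gamma_\varepsilon$. We show that

$$
\mathrm E[\Delta]^2\le\Gamma\,\mathrm E[\Delta^2]. \tag{9}
$$

First suppose that $W$ is constant. After negating $f$ if necessary and then relabelling $\mathcal Y$, we may assume that $\mathrm E[\Delta]\ge0$ and that $f$ is nondecreasing.

Let $U$ be uniform on $(0,1)$. Define $A'$ by requiring $A'\le j$ exactly when $U\le\Pr[A\le j]$, and define $B'$ from the same $U$ in the same way. Then $\Delta'=f(B')-f(A')$ has the same mean as $\Delta$. For all $j$ and $l$,

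$$
\Pr[A'>j,\,B'>l]=\min\{\Pr[A>j],\Pr[B>l]\}\ge\Pr[A>j,\,B>l].
$$

The function $f(y)$ is a constant plus a nonnegative combination of the indicators $\mathbf 1[y>j]$. Hence $\mathrm E[f(A')f(B')]\ge\mathrm E[f(A)f(B)]$, and so $\mathrm E[\Delta'^2]\le\mathrm E[\Delta^2]$. By the Cauchy–Schwarz inequality,

$$
0\le\mathrm E[\Delta]\le\mathrm E\big[\Delta'\,\mathbf 1[B'>A']\big]\le\sqrt{\Pr[B'>A']\;\mathrm E[\Delta^2]} .
$$

Let $u_j=\Pr[B\le j]$ and $u'_j=\Pr[A\le j]$. The event $B'>A'$ occurs exactly when $u_j<U\le u_j'$ for some $0\le j\le k-2$. The definition of $\gamma_\varepsilon$ gives

$$
u_j'\le e^\varepsilon u_j+\gamma_\varepsilon,\qquad 1-u_j\le e^\varepsilon(1-u'_j)+\gamma_\varepsilon .
$$

Thus $u'_j\le\phi(u_j)+\gamma_\varepsilon$. Lemma 1 now yields $\Pr[B'>A']\le\Gamma$, which proves Eq. (9) for constant $W$.

In general, apply this case conditionally on $W$. We get $|\mathrm E[\Delta\mid W]|\le\sqrt{\Gamma_W\,\mathrm E[\Delta^2\mid W]}$, where $\Gamma_W\ge0$ has mean $\Gamma$. Taking expectations and applying Cauchy–Schwarz again gives Eq. (9).

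Finally, with $s^2=\mathrm E[\Delta^2]$ and $s\ge0$, Eq. (9) gives

$$
\mathrm E[(\Delta-1)^2]\ge s^2-2\sqrt\Gamma\,s+1\ge1-\Gamma .
$$

If $\gamma_\varepsilon=0$, it also gives $\mathrm{Var}[\Delta]\ge(1/\Gamma-1)\mathrm E[\Delta]^2=\kappa_k(\varepsilon)\mathrm E[\Delta]^2$. ∎

## E Proof of Lemma 3

Let $\mathcal F_t$ be the $\sigma$-field generated by $K$, all the keys, and $(X_j)_{j\notin S_t}$, for $0\le t\le n$. These $\sigma$-fields decrease with $t$. Let $\zeta=g-\sum_jX_j$ and $\zeta_t=\mathrm E[\zeta\mid\mathcal F_t]$, so that $\zeta_0=\zeta$.

Fix $t<n$, and abbreviate $i=i_t$, $W=W_{S_t,i}$ and $f=f_{S_t,i}$. The data are independent of $K$ and the keys, so

$$
\mathrm E[g\mid\mathcal F_t]=f(W,Y_i)=f(W,A_i)+X_i\Delta_t . \tag{10}
$$

Both $f(W,A_i)$ and $\Delta_t$ are $\mathcal F_{t+1}$-measurable, and $X_i$ is independent of $\mathcal F_{t+1}$. Therefore

$$
\zeta_t-\zeta_{t+1}=(X_i-\pi)(\Delta_t-1).
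$$

These martingale differences are orthogonal to each other and to $\zeta_n$. Hence

$$
\mathrm E[\zeta^2]=\mathrm E[\zeta_n^2]+\pi(1-\pi)\sum_t\mathrm E[(\Delta_t-1)^2].
$$

Since $\mathrm E[\zeta_n^2]\ge\mathrm E[\zeta]^2=(m(\pi)-n\pi)^2$, the inequality follows.

Eq. (10) also shows that $\mathrm E[\Delta_t]=\mathrm E[g\mid X_i=1]-\mathrm E[g\mid X_i=0]$. This equals 1 if $g$ is unbiased. In general, it is the partial derivative of $\mathrm E[g]$ with respect to the Bernoulli parameter of $X_i$. Summing over $t$ gives $m'(\pi)$. ∎

## F Proof of Theorem 5

Fix any ordering. Let $t\le M$, $i=i_t$ and $W=W_{S_t,i}$. The pair $(W,Y_i)$ is part of the collector's view when $C=S_t$. It equals $(W,A_i)$ if $x_i=0$, and $(W,B_i)$ if $x_i=1$. Averaging Definition 1 over the other contributors' data shows that these two distributions are within a factor $e^\varepsilon$ of each other on every event. So Lemma 2 applies to $\Delta_t$ with $\gamma_\varepsilon=0$. Writing $\kappa=\kappa_k(\varepsilon)$, we obtain

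$$
\mathrm E[(\Delta_t-1)^2]\ge\beta_k(\varepsilon),\qquad \mathrm E[(\Delta_t-1)^2]\ge\mathrm{Var}[\Delta_t]\ge\kappa\,\mathrm E[\Delta_t]^2 . \tag{11}
$$

(a) Substitute Eq. (11) for $t=0,\dots,M$ into Lemma 3, using $\mathrm E[\Delta_t]=1$ in the unbiased case.

(b) Let $r$ be the worst-case MSE. We may assume that $r\le\kappa n/4$ and that $n$ is large. Lemma 3, Eq. (11) and Cauchy–Schwarz give, for every $\pi$,

$$
r\ge(m(\pi)-n\pi)^2+\pi(1-\pi)\,\kappa\,\frac{m'(\pi)^2}{n} .
$$

In particular, $|m(\pi)-n\pi|\le\sqrt r$. Let $s=n^{-1/6}$. Since $m$ is a polynomial, the mean value theorem provides a point $\pi\in(\frac12-s,\frac12+s)$ with

$$
m'(\pi)\ge n-\frac{\sqrt r}{s}\ge n\Big(1-\frac{\sqrt\kappa}2n^{-1/3}\Big).
$$

At this point,

$$
r\ge\Big(\frac14-n^{-1/3}\Big)\kappa n\Big(1-\frac{\sqrt\kappa}2n^{-1/3}\Big)^2=\frac{\kappa n}4-O(n^{2/3}).
$$

(c) With these two keys, $R_j$ is determined by $x_j$ and $Y_j$. So $(\varepsilon,0)$-privacy implies $(\varepsilon,n-1)$-privacy, and $\gamma_\varepsilon=0$ for every $t$. In the notation of Lemma 2, we have $b_0=a_1=1-a_0$, and hence $|a_0-a_1|\le p-q$.

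Moreover, $\Delta_t=(1-2A_i)(f(W,1)-f(W,0))$, where $f=f_{S_t,i}$. Therefore

$$
1=\mathrm E[\Delta_t]\le(p-q)\,\mathrm E|\Delta_t|\le(p-q)\sqrt{\mathrm E[\Delta_t^2]} .
$$

It follows that $\mathrm E[(\Delta_t-1)^2]\ge(p-q)^{-2}-1=4pq/(p-q)^2$. Lemma 3 completes the proof. ∎

## G Proof of Theorem 6 and Corollary 1

Take $\pi=1/2$. Let $\varepsilon'=\varepsilon+1/k$, $q'=1/(1+e^{\varepsilon'})$, $p'=1-q'$ and $\beta'=\beta_k(\varepsilon')$. Put $\delta=p'-p=q-q'$. The derivative of $p$ with respect to $\varepsilon$ is $pq$, which decreases for $\varepsilon>0$. So $\delta\ge p'q'/k\ge q'/(2k)$. Define

$$
t_*=\frac{n\,q'^2\beta'}{4k^2\ln k}\le\frac n2 .
$$

We claim that, for every set $S$ of size $t\le t_*$, some $i\notin S$ satisfies $\mathrm E[(\Delta_{S,i}-1)^2]\ge\beta'/2$.

**Step 1: choosing $i$.** For $j\notin S$, let

$$
V_j=\big(K,\ (Y_l)_{l\notin S},\ (X_l)_{l\notin S,\,l<j}\big).
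$$

Write MI for mutual information in nats. The variable $R_S$ takes at most $k^{2t}$ values, so the chain rule gives

$$
\sum_{j\notin S}\mathrm{MI}(X_j;R_S\mid V_j)=\mathrm{MI}\big((X_l)_{l\notin S};R_S\mid K,(Y_l)_{l\notin S}\big)\le2t\ln k .
$$

The sum has at least $n/2$ terms. Choose $i\notin S$ with $\mathrm{MI}(X_i;R_S\mid V_i)\le4t\ln k/n$.

Let $\tau=\Pr[X_i=1\mid V_i]$ and $\tau'=\Pr[X_i=1\mid V_i,R_S]$. Averaging $(\varepsilon,0)$-privacy over the other data shows that the distributions of $V_i$ given $X_i=0$ and given $X_i=1$ are within a factor $e^\varepsilon$. Thus $\tau\in[q,p]$ almost surely.

The quantity $\mathrm{MI}(X_i;R_S\mid V_i)$ is the expected Kullback–Leibler divergence of Bernoulli$(\tau')$ from Bernoulli$(\tau)$. Pinsker's inequality therefore gives

$$
\mathrm E[(\tau'-\tau)^2]\le\frac{2t\ln k}{n}. \tag{12}
$$

**Step 2: bounding $\gamma_{\varepsilon'}$.** We apply Lemma 2 with budget $\varepsilon'$, with $(A,B)=(A_i,B_i)$, and with

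$$
W=\big(W_{S,i},\ (X_l)_{l\notin S,\,l<i}\big).
$$

The bit $X_i$ is uniform and independent of $(W,A_i,B_i)$. Also, $(W,Y_i)$ consists of the same variables as $(V_i,R_S)$. Given $W$, the event $Y_i=y$ thus has probability $(a_y+b_y)/2$, and on this event $\tau'=b_y/(a_y+b_y)$. For this value of $\tau'$,

$$
(b_y-e^{\varepsilon'}a_y)_+=\frac{a_y+b_y}{q'}(\tau'-p')_+,\qquad
(a_y-e^{\varepsilon'}b_y)_+=\frac{a_y+b_y}{q'}(q'-\tau')_+ .
$$

Since $\tau\in[q,p]$,

$$
(\tau'-p')_++(q'-\tau')_+\le(|\tau'-\tau|-\delta)_+\le\frac{(\tau'-\tau)^2}{4\delta}.
$$

Together with Eq. (12), this yields

$$
\gamma_{\varepsilon'}=\frac2{q'}\,\mathrm E\big[(\tau'-p')_++(q'-\tau')_+\big]\le\frac{t\ln k}{q'\delta n}\le\frac{2tk\ln k}{q'^2n}\le\frac{\beta'}{2k}.
$$

Lemma 2 now proves the claim.

**Step 3: summing.** Use the claim to choose $i_0,\dots,i_{\lfloor t_*\rfloor}$ in turn, and complete the ordering arbitrarily. This ordering is deterministic. Lemma 3 gives

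$$
\mathrm{MSE}_{1/2}\ge\frac14\cdot t_*\cdot\frac{\beta'}2=\frac{n(q'\beta')^2}{32k^2\ln k}.
$$

We have $q'\ge e^{-1/k}q$, and Eq. (1) gives $\beta'\ge e^{-\lceil k/2\rceil/k}\beta_k(\varepsilon)$. Since $1+\lceil k/2\rceil\le k$, it follows that $q'\beta'\ge q\beta_k(\varepsilon)/e$. As $32e^2<240$, Theorem 6 follows. ∎

For Corollary 1, recall that $\beta_k(\varepsilon)\ge e^{-(k-1)\varepsilon/2}/\cosh(\varepsilon/2)$. If the MSE is bounded, Theorem 6 forces $e^{(k-1)\varepsilon}k^2\ln k=\Omega(n)$. For $M=n-1$, Theorem 5(a) forces $e^{(k-1)\varepsilon/2}=\Omega(n)$. Taking logarithms gives the two lower bounds. Sufficiency is Theorem 4(c). ∎

## H Proof of Theorem 7

The event $K=h$ has the same positive probability for every dataset. Applying Definition 1 to events contained in it shows that conditioning preserves privacy.

Given $K=h$, the keys are exchangeable. So $\mathrm E[I\mid K=h]=n\alpha_h+n_1d_h$, and $\tilde n_1$ is unbiased.

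If we also condition on the multiset of keys, $\sum_ix_iD_i$ is hypergeometric. With $\bar D=S_D/n$, its mean is $n_1\bar D$ and its variance is $\frac{n_0n_1}{n-1}\bar D(1-\bar D)$. The law of total variance, concavity and the triangle inequality give

$$
\mathrm{Var}[I\mid K=h]\le\frac{n_0n_1}{n-1}d_h(1-d_h)+\Phi(h), \tag{13}
$$

where

$$
\Phi(h)=\Big(\sqrt{\mathrm{Var}[S_A\mid K=h]}+\sqrt{\mathrm{Var}[S_D\mid K=h]}\Big)^2 .
$$

A conditional mean is the best predictor in mean square. Comparing with the predictor $H_0$ gives $\mathrm E\,\mathrm{Var}[S_A\mid K]\le v_0$. Comparing with $H_1$ and with the constant $nd$ gives $\mathrm E\,\mathrm{Var}[S_D\mid K]\le v_*$. By Minkowski's inequality, $\mathrm E[\Phi(K)]\le\bar\Phi$, where $\bar\Phi=(\sqrt{v_0}+\sqrt{v_*})^2$.

The variable $d_K=\mathrm E[\bar D\mid K]$ has mean $d$ and variance at most $d\beta/n$. The inequalities of Markov and Cantelli give

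$$
\Pr[\Phi(K)>(1+\lambda^{-2})\bar\Phi]<\frac{\lambda^2}{1+\lambda^2},\qquad\Pr[d_K<d_*]\le\frac1{1+\lambda^2}.
$$

Some $h$ therefore avoids both events, and this choice does not depend on the data. Dividing Eq. (13) by $d_h^2$ proves the variance bound.

To recover Theorem 4, use the parameters of Appendix C.

- In part (a), take $\lambda=1$. Then $d_*=d-O(n^{-1/2})$ and $\bar\Phi=O(n^{2/3})$.
- In part (b), take $\lambda=1$. Then $d_*\ge d/2$ because $nd\ge4$, and $\bar\Phi=O(1)$.
- In part (c), take $\lambda=(\ln n)^{1/4}$. Then $n(1-d_*)\le n\beta+\lambda\sqrt{n\beta}\to0$ and $v_*\le n\beta\to0$. ∎

## I Proof of Eq. (4)

The privacy level in [1, Theorem 2] is

$$
\ln\frac{Mp_{\max}+(n-M-1)\tilde p}{Mp_{\min}+(n-M-1)\tilde q},
$$

where $p_{\max}=\max\{(1-\rho)\tilde p,\ \tilde p+\rho\tilde q\}\ge\tilde p$ and $p_{\min}=\min\{(1-\rho)\tilde q,\ \tilde q+\rho\tilde p\}\le\tilde q$. So $\theta=\tilde p/\tilde q$ satisfies $1<\theta\le e^\varepsilon$.

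Let $s=1-\frac{4n_0n_1}{n(n-1)}$, which lies in $[-\frac1{n-1},1]$. Eq. (3) becomes

$$
\mathrm{Var}_{\rm JRR}=\frac{n\theta(1+\rho s)}{(\theta-1)^2}.
$$

If $s\ge0$, then $\rho\ge-1/\theta$ gives

$$
\mathrm{Var}_{\rm JRR}\ge\frac n{\theta-1}+\frac{4n_0n_1}{(n-1)(\theta-1)^2}.
$$

If $s<0$, then $\rho\le1$ gives

$$
\mathrm{Var}_{\rm JRR}\ge\frac{n-2}{n-1}\left(\frac n{\theta-1}+\frac n{(\theta-1)^2}\right).
$$

Both bounds imply Eq. (4), because $\theta\le e^\varepsilon$ and $4n_0n_1/n\le n$. ∎
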